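# On the Number of Untils Needed to Express an LTL Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Pu, Zhang, Wang, He and Larsen obtain a Büchi automaton directly from the normal-form transition system of an LTL formula when the formula is Until-free or Release-free. In this paper we determine how close to these fragments a property can be brought by rewriting. Formulas are in negation normal form, and equal subformulas count once. We prove that the least number of Until subformulas, with all other operators unrestricted, equals the least number of directed cuts covering a graph read off the syntactic semigroup of the property. This number is therefore computable, and it takes every value. A conjunction of $k$ eventualities $Fp_i$ needs exactly $\lceil\log_2(k+1)\rceil$ Untils. On the other hand, there are formulas with $O(k)$ subformulas all of whose equivalents have more than $k$ Untils and more than $k$ Releases. For a property given by a semigroup, deciding whether three Untils suffice is NP-complete. Finally, every formula has an equivalent, possibly much larger, whose transition system becomes a Büchi automaton for it by a choice of accepting states alone.

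## 1 Introduction

Translations from Linear Temporal Logic (LTL) to Büchi automata have to ensure that no Until formula is postponed forever. The classical constructions [9, 10] use one acceptance set for each Until subformula. Li et al. [13] start from the transition system given by the *disjunctive normal form* (DNF) of the formula. For an Until-free or Release-free formula with $n$ subformulas, they only have to mark accepting states, and they get at most $2^{n+1}$ states. For other formulas they add a *process set* to each state, and their bound becomes $2^{2n+1}$.

These distinctions are syntactic, and a translator may first replace its input by an equivalent formula. How many Untils, or how many Releases, must survive the best possible rewriting?

We answer this question exactly. Let $\mathrm{un}(L)$ be the least number of distinct Until subformulas in a formula in negation normal form that defines $L$. Here $F$ counts as an Until, and $G$ and weak Until count as Releases. The least number of Releases is the same quantity for the complement of $L$. We attach to $L$ a finite directed graph, its *escape graph*. Our central theorem (Theorem 1) says that $\mathrm{un}(L)$ is the least number of directed cuts that cover the arcs of this graph. It has three consequences.

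- The Until number takes every value, already on Release-free formulas over one proposition. For $Fp_1\wedge\dots\wedge Fp_k$ it is $\lceil\log_2(k+1)\rceil$, so independent eventualities can share their Untils (Theorem 2).
- Some formulas with $n$ subformulas keep $\Omega(n)$ Untils and $\Omega(n)$ Releases under every rewriting, whatever the size of the result (Theorem 3).
- When $L$ is given by a semigroup, $\mathrm{un}(L)\le2$ is decidable in polynomial time and $\mathrm{un}(L)\le3$ is NP-complete (Theorem 4).

So the two fragments of [13] are in general far out of reach. Their direct construction nevertheless extends to all of LTL up to equivalence: after rewriting, it suffices to accept in the states that have no Until conjunct (Theorem 5). We claim no useful bound on the size of the rewritten formulas.

#### Related Work

Chang, Manna and Pnueli [4] showed that an LTL property has an Until-free formula exactly when it is a safety property. This is the case $\mathrm{un}(L)=0$. We know of no earlier characterization of a higher level, and of no earlier proof that there are infinitely many levels.

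Two other hierarchies have been studied. The first measures the *nesting depth* of Until. It is strict [8, 12], and Thérien and Wilke [18] characterized it effectively by means of semigroups. Negation is available in that setting, so a Release costs as much as an Until. With Release free, nesting depth one always suffices, as Theorem 1 shows. The second hierarchy measures the *alternation* of Until and Release [3, 14]. It collapses, since every formula has an equivalent with at most one alternation [4, 6]. Translators also apply rewrite rules that remove temporal operators [1, 7, 17], without a guarantee of optimality.

Several of our tools are borrowed. Lemma 2 adapts the local divisor induction of Diekert and Gastin [5], and the reachability formulas of Boker, Lehtinen and Sickert [2] serve a similar purpose. Lemma 3 uses the merging of positions, familiar from Thomas's proof of McNaughton's theorem [19]. The correspondence between arc colourings and labellings by sets goes back to Harner and Entringer [11].

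#### Organization of the paper

Section 2 works through an example, and Section 3 fixes notation. Section 4 contains the central theorem and its consequences. Section 5 discusses their scope, and Section 6 concludes. The longer proofs are in the appendix.

## 2 A Running Example

The formula $\phi_1=Fa\wedge Fb\wedge Fc$ has three Untils. We rewrite it with two. Let $p,q$ range over $\{a,b,c\}$ and $B$ over its subsets, and write $W$ for weak Until. The following formulas are Until-free:

$$\theta_1=\bigvee_p\Big(p\wedge\bigwedge_{q\ne p}G\neg q\Big),\qquad
\theta_r=\bigvee_{|B|=r}\ \bigvee_{p\in B}\Big(p\wedge\bigwedge_{q\in B}\big(q\vee X(\neg p\,W\,q)\big)\Big)\quad(r=2,3).$$

Call a position *settled* if every proposition that occurs from there on occurs infinitely often. Both $\theta_2$ and $\theta_3$ hold at the last occurrence of a proposition, so $F\theta_2$ and $F\theta_3$ hold at all unsettled positions.

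At a settled position, $F\theta_1$ says that exactly one proposition still occurs. For $r=2,3$, the formula $F\theta_r$ says there that at least $r$ do. Indeed, $\theta_r$ holds at the start of a shortest factor containing all of $B$. Conversely, the next occurrence of $p$ forces every $q\in B$ to occur.

Put $\pi_1=F(\theta_1\vee\theta_3)$ and $\pi_2=F\theta_2$, and read their truth values as a binary numeral $\pi_2\pi_1$. The numeral is $3$ at unsettled positions. At settled positions it is the number of propositions that still occur. Hence

$$Fc\ \equiv\ \Big((\pi_1\wedge\pi_2)\vee\big(\pi_2\wedge(G\neg a\vee G\neg b)\big)\vee(\pi_1\wedge G\neg a\wedge G\neg b)\Big)\,W\,c.$$

The left argument says that the numeral exceeds the number of propositions among $a,b$ that still occur. This is true while $c$ is still to come, and it eventually fails if $c$ never comes. The same $\pi_1,\pi_2$ serve for $Fa$ and $Fb$, so two Untils suffice for $\phi_1$.

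One Until does not suffice. Informally, a word can loop with zero, one, two or three propositions, and any formula for $\phi_1$ must fulfil four different sets of Untils on such loops. Section 4 makes this precise.

## 3 LTL, Disjunctive Normal Form and Semigroups

### 3.1 Linear Temporal Logic

Let $AP$ be a finite set of propositions and $\Sigma=2^{AP}$. Formulas are given by

$$\phi::=\mathsf{True}\mid\mathsf{False}\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid X\phi\mid\phi\,U\,\phi\mid\phi\,R\,\phi$$

and have the usual semantics on $\Sigma^\omega$. We abbreviate $F\phi=\mathsf{True}\,U\phi$, $G\phi=\mathsf{False}\,R\,\phi$ and $\phi\,W\psi=\psi\,R\,(\phi\vee\psi)$. The factor of a word $\xi$ at positions $i,\dots,k-1$ is written $\xi[i,k)$.

**Definition 1 (Until number).** For an LTL-definable $L\subseteq\Sigma^\omega$, let $\mathrm{un}(L)$ be the least number of distinct subformulas of the form $\mu\,U\nu$ in a formula defining $L$. Define $\mathrm{re}(L)$ likewise for Release.

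By duality, $\mathrm{re}(L)=\mathrm{un}(\Sigma^\omega\setminus L)$.

### 3.2 Disjunctive Normal Form

We recall the transition system of [13], writing conjunctions as sets. A *clause* $(\alpha,\Gamma)$ stands for $\alpha\wedge X\bigwedge\Gamma$.

1. $DNF(\alpha)=\{(\alpha,\emptyset)\}$ for a literal or constant $\alpha$.
2. $DNF(X\phi)$ consists of the clauses $(\mathsf{True},\Gamma)$, where $\Gamma$ ranges over the disjuncts obtained by distributing $\wedge$ over $\vee$ at the top level of $\phi$.
3. $DNF(\mu\vee\nu)=DNF(\mu)\cup DNF(\nu)$.
4. $DNF(\mu\wedge\nu)=\{(\alpha\wedge\beta,\Gamma\cup\Delta):(\alpha,\Gamma)\in DNF(\mu),\ (\beta,\Delta)\in DNF(\nu)\}$.
5. $DNF(\mu\,U\nu)=DNF(\nu)\cup\{(\alpha,\Gamma\cup\{\mu\,U\nu\}):(\alpha,\Gamma)\in DNF(\mu)\}$.
6. $DNF(\mu R\nu)=DNF(\mu\wedge\nu)\cup\{(\alpha,\Gamma\cup\{\mu R\nu\}):(\alpha,\Gamma)\in DNF(\nu)\}$.

The system $TS_\lambda$ starts in $\{\lambda\}$. It moves from $\Gamma$ to $\Gamma'$ on any letter that satisfies $\alpha$ for some $(\alpha,\Gamma')\in DNF(\bigwedge\Gamma)$.

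### 3.3 Semigroups

Let $h:\Sigma^+\to S$ be a morphism onto a finite semigroup. It *recognizes* $L$ if, whenever $h(u_i)=h(v_i)$ for all $i$, we have $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$. We then write $xe^\omega\in L$ to mean that $uv^\omega\in L$ for some, equivalently all, words with $h(u)=x$ and $h(v)=e$.

Let $S^1$ be $S$ with a new identity, which is the image of the empty word. Write $s\le t$ if $s\in S^1tS^1$, and $s\sim t$ if $s\le t\le s$. This is Green's relation $\mathcal J$, and $\le$ orders its classes. The class of $s$ is $J_s$. An element $e$ is *idempotent* if $ee=e$. The semigroup is *aperiodic* if $s^n=s^{n+1}$ for all $s$ and all large $n$.

We use the following standard facts. See [5, 15] for the first two and [15, 16] for the others.

- **(S1)** Every LTL-definable language is recognized by a morphism onto a finite aperiodic semigroup. The syntactic morphism is one, and it is computable from a formula.
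- **(S2)** Every $\xi\in\Sigma^\omega$ factors as $u_0u_1\cdots$ with $h(u_1)=h(u_2)=\dots=e$ idempotent. We say that $\xi$ has *type* $(h(u_0),e)$.
- **(S3)** If $st\sim s$ then $s\in stS^1$, and if $st\sim t$ then $t\in S^1st$. If $e\sim e'$ are idempotents, then $e=ab$ and $e'=ba$ for some $a,b\in S$.
- **(S4)** The elements of the minimal ideal of a finite semigroup $T$ are all $\sim$-equivalent. This ideal contains an idempotent, and for any such idempotent $e$, the set $eTe$ is a group with identity $e$.

## 4 Counting the Untils

Throughout this section, $L$ is LTL-definable and $h:\Sigma^+\to S$ is a morphism onto a finite aperiodic semigroup that recognizes $L$. The letters $e,f$ denote idempotents.

### 4.1 The Escape Graph

An Until is needed when staying in a loop forever is wrong, although leaving it at any time would have been right.

**Definition 2 (Escape graph).** An *escape* is a tuple $(x,e,y,f)\in S^4$ with

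$$xe^\omega\notin L\qquad\text{and}\qquad xeyf^\omega\in L.$$

It is *recurrent* if $eyf\sim f$. The vertices of the *escape graph* $D$ are the classes of the idempotents of $S$ and one more vertex $\top$. Every escape gives an arc $J_e\to\top$. Every recurrent escape also gives an arc $J_e\to J_f$.

In a recurrent escape, the old loop $e$ and the way out of it can reappear inside the new loop $f$.

**Definition 3 (Cut number).** An *$m$-labelling* of a directed graph gives each vertex $v$ a set $\ell(v)\subseteq\{1,\dots,m\}$ such that $\ell(w)\not\subseteq\ell(v)$ for every arc $v\to w$. The *cut number* is the least $m$ for which there is an $m$-labelling.

Equivalently, the arcs are covered by $m$ directed cuts, where the $j$th cut consists of the arcs entering $\{v:j\in\ell(v)\}$. Since $\top$ has no outgoing arc, we may always take $\ell(\top)=\{1,\dots,m\}$.

A *transitive tournament* has vertices $0,\dots,N-1$ and all arcs $i\to i'$ with $i<i'$. Its cut number is $\lceil\log_2N\rceil$. Its labels must be distinct, and labelling $i$ by the positions of its binary ones works.

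### 4.2 Central Theorem

**Lemma 1 (Lower bound).** *If $L$ is defined by a formula with $m$ Until subformulas, then $D$ has an $m$-labelling.*

The label of $J_e$ is the set of Untils whose right argument holds somewhere on a loop with image $e$. The formula may distinguish words that $h$ identifies, so the proof chooses these loops by means of (S4).

For the converse we must build a formula from a labelling. The first ingredient lets us quantify over prefixes without spending an Until. A *context* is a formula in which a variable $z$ may occur, unnegated, as an atom. Applying it to $\phi$ means substituting $\phi$ for $z$.

**Lemma 2.** *For each $x\in S$ one can construct a Release-free context $\langle x\rangle$ and an Until-free context $[x]$ such that, for all $\phi$ and $\xi$:*

1. *$\xi\models\langle x\rangle\phi$ iff $\zeta\models\phi$ for some factorization $\xi=u\zeta$ with $h(u)=x$;*
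2. *$\xi\models[x]\phi$ iff $\zeta\models\phi$ for every factorization $\xi=u\zeta$ with $h(u)=x$.*

The second ingredient detects the loop in which a word ends. Suppose $\xi$ has types $(x,e)$ and $(y,f)$. A long product of blocks of either factorization contains a block of the other, so $e\sim f$. We call $J(\xi)=J_e$ the *tail class* of $\xi$.

A position $i$ is *settled* if $h(\xi[i,k))\ge J(\xi)$ for all $k>i$. The position $|u_0|$ in (S2) is settled, and so is every position after a settled one. For a class $J$, define the Until-free formulas

$$\tau=\bigwedge_{xy=y}[x][y]\mathsf{False},\qquad
\kappa_J=\bigwedge_{x\not\ge J}[x]\mathsf{False},\qquad
\sigma_J=\kappa_J\wedge\bigwedge_{xy=y,\ y\notin J}[x][y]\mathsf{False},$$

where $x,y$ range over $S$.

**Lemma 3.** *For every word $\xi$:*

1. *$\tau$ holds at only finitely many positions, and $F\tau$ holds at every unsettled position;*
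2. *$\xi\models GF\sigma_J$ iff $J(\xi)=J$.*

Given an $m$-labelling $\ell$ of $D$, put for $1\le j\le m$

$$\pi_j=F\Big(\tau\vee\bigvee_{J:\ j\in\ell(J)}\sigma_J\Big),$$

where $J$ ranges over the vertices other than $\top$. These formulas play the part of $\pi_1,\pi_2$ in the running example. All of them hold at unsettled positions. Those with $j\in\ell(J(\xi))$ hold everywhere, and the others eventually fail forever.

**Lemma 4 (Upper bound).** *For every $m$-labelling $\ell$ of $D$, the language $L$ is defined by*

$$\bigwedge_{(x,e):\ xe^\omega\notin L}[x]\Big([e]\mathsf{False}\ \vee\bigvee_{j\notin\ell(J_e)}\pi_j\Big).$$

The only Until subformulas here are among $\pi_1,\dots,\pi_m$. Lemmas 1 and 4, together with (S1), give the main result.

**Theorem 1 (Central Theorem).** *For every LTL-definable $L$, the number $\mathrm{un}(L)$ equals the cut number of the escape graph. From a formula for $L$ one can compute $\mathrm{un}(L)$ and an equivalent formula that attains it. In that formula every Until subformula is $F\psi$ for an Until-free $\psi$.*

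### 4.3 Release-free Formulas

For the Release-free fragment the cut number has a closed form.

**Corollary 1.** *If $L$ is defined by a Release-free formula, then $\mathrm{un}(L)=\lceil\log_2d\rceil$, where $d$ is the largest number of vertices on a path of $D$.*

The minimum is still taken over all formulas, including those with Releases.

**Theorem 2 (Strictness).**

1. *For distinct propositions $p_1,\dots,p_k$, the Until number of $Fp_1\wedge\dots\wedge Fp_k$ is $\lceil\log_2(k+1)\rceil$.*
2. *Every $m\ge0$ is the Until number of some Release-free formula over one proposition.*

In the running example, $S$ consists of the subsets of $\{a,b,c\}$ under union. A longest path is $\emptyset\to\{a\}\to\{a,b\}\to\{a,b,c\}$, so the formula of Section 2 is optimal.

### 4.4 General Formulas

We now use languages whose escape graphs can be prescribed. Let $(P,\preceq)$ be a finite partial order in which any two elements have a join. Fix a surjection $\Sigma\to P$, and call the image of a letter its *value*. Choose a set $A_p\subseteq P$ for each $p\in P$. Let $L(P,A)$ consist of the words for which the join of the values occurring infinitely often lies in $A_p$, where $p$ is the value of the first letter. This language is LTL-definable, being a Boolean combination of conditions $\alpha$ and $GF\alpha$ with $\alpha$ propositional.

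**Lemma 5.** *The language $L(P,A)$ is recognized by an aperiodic semigroup with at most $|P|^2$ elements whose escape graph has vertex set $P\cup\{\top\}$ and the following arcs:*

- *$q\to q'$ iff $q\preceq q'$ and some $A_p$ contains $q'$ but not $q$;*
- *$q\to\top$ iff some nonempty $A_p$ omits $q$.*

*Proof.* Map a finite word to the value of its first letter and the join of all its values. The image is $\{(p,q):p\preceq q\}$, with product $(p,q)(p',q')=(p,q\vee q')$. This morphism recognizes the language, and all elements are idempotent. Two elements are $\sim$-equivalent iff their second components agree.

Let $x=(p,\cdot)$, $e=(\cdot,q)$ and $f=(\cdot,q')$. Then $(x,e,y,f)$ is an escape iff $q\notin A_p$ and $q'\in A_p$. Recurrence requires $q\preceq q'$, and in that case $y=f$ gives it. ∎

Read a letter over $p_1,\dots,p_k$ as a binary number with leading digit $p_1$. Let $M_k$ be the set of words whose first letter equals the largest letter that occurs infinitely often.

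**Theorem 3 (Linear lower bound).** *For $k\ge1$, the language $M_k$ is defined by a formula with $O(k)$ distinct subformulas, and $\mathrm{un}(M_k)=\mathrm{re}(M_k)=k+1$.*

*Proof.* Put $\gamma_0=\mathsf{True}$ and

$$\gamma_j=\gamma_{j-1}\wedge\big(p_j\leftrightarrow GF(\gamma_{j-1}\wedge p_j)\big).$$

By induction, $\gamma_j$ says that the current letter agrees with the largest recurring letter in its first $j$ digits. So $\gamma_k$ defines $M_k$, and its negation normal form has $O(k)$ distinct subformulas.

Let $P$ be the chain of the $2^k$ letters. Then $M_k=L(P,A)$ with $A_p=\{p\}$, and its complement arises from $A_p=P\setminus\{p\}$. In both cases Lemma 5 gives the transitive tournament on $2^k+1$ vertices. Its cut number is $k+1$. ∎

In general no formula as simple as that of Corollary 1 should be expected, because escape graphs can encode graph colouring.

**Theorem 4 (Complexity).** *Let $L$ be given by the multiplication table of $S$, the images of the letters, and the pairs $(x,e)$ with $xe^\omega\in L$. Whether $\mathrm{un}(L)\le m$ is decidable in polynomial time for $m\le2$, and is NP-complete for $m=3$.*

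### 4.5 Büchi Automata without Process Sets

Let $\mathcal B_\lambda$ be the Büchi automaton on $TS_\lambda$ in which a state $\Gamma$ is accepting iff no member of $\Gamma$ has the form $\mu\,U\nu$. For Until-free $\lambda$ this is the automaton of [13]. For Release-free $\lambda$ its accepting states include the state $\mathsf{True}$ used there.

**Theorem 5.** *Every LTL-definable $L$ is defined by the formula*

$$\lambda=\bigvee_{(x,e):\ xe^\omega\in L}\Big(\langle x\rangle\big(\langle e\rangle\mathsf{True}\wedge\kappa_{J_e}\big)\ \wedge\ GF\sigma_{J_e}\Big),$$

*and $\mathcal B_\lambda$ accepts exactly $L$.*

This formula has at least $\mathrm{un}(L)$ Untils, like any other formula for $L$. However, each word of $L$ has a run on which only one of them is expanded infinitely often.

## 5 Discussion

A construction that uses one acceptance set per Until subformula produces at least $\mathrm{un}(L)$ sets on every formula for $L$, and exactly that many on the formula of Theorem 1. By Theorem 3, no preprocessing of formulas makes this number sublinear in the worst case. These are bounds on formulas. They do not limit what later simplification of the automaton can achieve, as Theorem 5 illustrates.

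We count subformulas as a set, as in the proof of the bound $2^{n+1}$ in [13]. The general construction there also distinguishes atoms by their positions. Our lower bounds remain valid if every occurrence of an Until is counted. The matching upper bound relies on sharing, and we have not determined the least number of occurrences.

The rewritings in Lemma 4 and Theorem 5 pass through a semigroup and through the induction of Lemma 2, so their results can be very large. They describe what rewriting can achieve, and they do not improve the state bounds of [13] in terms of the input size. Likewise, Theorem 4 concerns semigroup inputs. We leave open the exact complexity when the input is a formula.

## 6 Conclusion

The Until-free and Release-free formulas are the lowest levels of two dual, infinite hierarchies. The level of a property is the cut number of the escape graph of the property or of its complement. It is computable, it is logarithmic for a conjunction of independent eventualities, and it is linear in the number of subformulas in the worst case. Despite this, every property has a formula whose DNF transition system is a Büchi automaton for it with no added component.

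## A Proofs

### A.1 Proof of Lemma 1

Let $\lambda$ define $L$, with Until subformulas $\mu_jU\nu_j$ for $1\le j\le m$. We need two auxiliary lemmas.

**Lemma 6.** *Let $s,v\in\Sigma^+$ and $\zeta\in\Sigma^\omega$. Suppose that $sv^\omega\not\models\lambda$ and that $sv^n\zeta\models\lambda$ for all $n\ge1$. Then there are $j$ and $n\ge1$ with $v^\omega\not\models F\nu_j$ and $v^n\zeta\models F\nu_j$.*

*Proof.* Suppose not. Put $\xi=sv^\omega$ and $\xi^{(n)}=sv^n\zeta$. We show by induction on the subformula $\psi$ that, for each position $i$, if $\psi$ fails at $i$ in $\xi$, then it fails at $i$ in $\xi^{(n)}$ for all large $n$. For $\psi=\lambda$ and $i=0$ this is a contradiction.

The cases of constants, literals, $\wedge$, $\vee$ and $X$ are immediate.

If $\mu R\nu$ fails at $i$, then $\nu$ fails at some $k\ge i$ and $\mu$ fails at $i,\dots,k-1$. These are finitely many failures, so they all transfer to $\xi^{(n)}$ for large $n$.

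Let $\mu_jU\nu_j$ fail at $i$ in $\xi$. There are two cases.

- Suppose $\nu_j$ holds in $\xi$ at some position $\ge i$. Then there is $k\ge i$ such that $\mu_j$ fails at $k$ and $\nu_j$ fails at $i,\dots,k$. Again these finitely many failures transfer.
- Suppose $\nu_j$ fails in $\xi$ at all positions $\ge i$. Then $v^\omega\not\models F\nu_j$. By our assumption, $\nu_j$ fails at all positions $\ge|s|$ of every $\xi^{(n)}$. By induction it also fails, for large $n$, at the finitely many positions $k$ with $i\le k<|s|$.

In both cases $\mu_jU\nu_j$ fails at $i$ in $\xi^{(n)}$ for large $n$. ∎

**Lemma 7.** *Let $(x,e,y,f)$ be an escape, and let $e'\sim e$ and $f'\sim f$ be idempotents. Then there is an escape $(x',e',y',f')$, which is recurrent if the given one is.*

*Proof.* By (S3), write $e=ab$, $e'=ba$, $f=cd$ and $f'=dc$. Put $x'=xa$ and $y'=byc$. Regrouping factors turns $x'e'^{\,\omega}$ into $xe^\omega$, and $x'e'y'f'^{\,\omega}$ into $xeyf^\omega$. So the new tuple is an escape. Moreover $a(e'y'f')d=eyf$, whence $eyf\le e'y'f'\le f'\sim f$. This proves the claim on recurrence. ∎

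*Proof of Lemma 1.* Take a morphism $g$ from $\Sigma^+$ onto a finite semigroup that recognizes all the languages of $F\nu_1,\dots,F\nu_m$. A product of morphisms from (S1) will do.

In each vertex of $D$ other than $\top$, choose one idempotent $e$. The set $T_e=g(h^{-1}(e))$ is a finite semigroup. Choose a word $v_e$ with $h(v_e)=e$ such that $g(v_e)$ is an idempotent in the minimal ideal of $T_e$. Define

$$\ell(J_e)=\{j:v_e^\omega\models F\nu_j\},\qquad \ell(\top)=\{1,\dots,m\}.$$

By Lemma 7, every arc comes from an escape $(x,e,y,f)$ in which $e$ and $f$ are chosen idempotents. Take words $s,t$ with $h(s)=x$ and $h(t)=y$.

For the arc $J_e\to\top$, apply Lemma 6 to $s$, $v_e$ and $tv_f^\omega$. It gives some $j\notin\ell(J_e)$, as required.

For the arc $J_e\to J_f$, the escape is recurrent. By (S3) there is a possibly empty word $r$ with $f=h(r)\,eyf$. Put

$$\rho=v_f\,r\,v_e\,t\,v_f,\qquad \zeta=t\,v_f\,\rho^\omega.$$

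Then $h(\rho)=f$, so $sv_e^n\zeta\in L$ for all $n\ge1$, while $sv_e^\omega\notin L$. Lemma 6 gives $j\notin\ell(J_e)$ and $n\ge1$ with $v_e^n\zeta\models F\nu_j$. Since $g(v_e)$ is idempotent, $v_e\zeta\models F\nu_j$. The word $v_e\zeta$ is a suffix of $\rho^\omega$, so $\rho^\omega\models F\nu_j$.

Now $g(\rho)\in T_f$, and $\rho$ begins and ends with $v_f$. Hence $g(\rho)$ lies in $g(v_f)T_f\,g(v_f)$, which is a finite group with identity $g(v_f)$ by (S4). So $g(\rho^k)=g(v_f)$ for some $k\ge1$, and therefore $v_f^\omega\models F\nu_j$. Thus $j\in\ell(J_f)\setminus\ell(J_e)$. ∎

### A.2 Proof of Lemma 2

For the induction we allow any finite alphabet $A$, and finite as well as infinite words. A finite word $w$ has positions $0,\dots,|w|$. At the end position $|w|$, no letter and no formula $X\phi$ holds.

A *template* is built from $\mathsf{False}$, the letters of $A$ and $z$ by $\wedge,\vee,X,U$. It is evaluated on a word $w$ together with the set $Z$ of positions at which $z$ holds. It *expresses* $K\subseteq A^*$ if, for all $w$, $Z$ and $i$, it holds at $i$ exactly when $w[i,k)\in K$ for some $k\in Z$ with $k\ge i$. Expressible languages are closed under finite union, by disjunction. They are closed under concatenation, by substituting one template for $z$ in the other.

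**Lemma 8.** *If $g:A^*\to M$ is a morphism to a finite aperiodic monoid, then every $g^{-1}(x)$ is expressible.*

*Proof.* We use induction on $(|M|,|A|)$, ordered lexicographically. If all letters map to $1$, then $g^{-1}(x)$ is $\emptyset$ or $A^*$. These are expressed by $\mathsf{False}$ and $(\bigvee_{a\in A}a)\,U z$.

Otherwise fix a letter $c$ with $\bar c=g(c)\ne1$. Put $B=A\setminus\{c\}$, $\beta=\bigvee_{b\in B}b$ and $T=g(B^*)$.

*Words without $c$.* By induction, $K_t=B^*\cap g^{-1}(t)$ is expressible over $B$ for each $t\in M$. In its template, replace every $X\phi$ by $\beta\wedge X\phi$ and every $\phi\,U\psi$ by $(\beta\wedge\phi)\,U\psi$. At a position of a word over $A$, the result $\Phi_t$ evaluates the old template on the longest factor over $B$ that starts there. So $\Phi_t$ expresses $K_t$ over $A$.

*Words that begin and end with $c$.* The local divisor [5] is the monoid $M_c=\bar cM\cap M\bar c$, with product $(s\bar c)\circ(\bar cs')=s\bar cs'$ and identity $\bar c$. It is aperiodic, because the $n$th power of $s\bar c$ in it is $s^n\bar c$. It does not contain $1$, because $\bar cs=1$ would give $1=\bar c^ns^n=\bar c^{n+1}s^n=\bar c$ for large $n$. So $|M_c|<|M|$.

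Regard $T$ as an alphabet and define $g':T^*\to M_c$ by $g'(t)=\bar ct\bar c$. Then $g'(t_1\cdots t_r)=\bar ct_1\bar c\cdots t_r\bar c$. By induction, some template $\Psi_y$ over $T$ expresses $g'^{-1}(y)$, for each $y\in M_c$.

Let $w$ contain $c$, at the positions $i_0<i_1<\cdots$. Let $w'$ be the word over $T$ whose $l$th letter is $g(w[i_l+1,i_{l+1}))$. If $w$ has a last $c$, it corresponds to the end position of $w'$. Put $Z'=\{l:i_l+1\in Z\}$. Translate templates over $T$ by leaving $\mathsf{False},\wedge,\vee$ unchanged and setting

$$\begin{aligned}
z^\sharp&=Xz, & (X\phi)^\sharp&=X\big(\beta\,U(c\wedge\phi^\sharp)\big),\\
t^\sharp&=X\,\Phi_t[z:=c], & (\phi\,U\psi)^\sharp&=(\beta\vee\phi^\sharp)\,U(c\wedge\psi^\sharp).
\end{aligned}$$

By structural induction, $\phi^\sharp$ holds at $i_l$ in $(w,Z)$ iff $\phi$ holds at $l$ in $(w',Z')$. Hence $c\wedge\Psi_y^\sharp$ expresses $N_y=c(B^*c)^*\cap g^{-1}(y)$.

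*All words.* Splitting at the first and the last $c$ gives

$$g^{-1}(x)=K_x\cup\bigcup_{tyt'=x}K_tN_yK_{t'},$$

where $t,t'\in T$ and $y\in M_c$, and the product $tyt'$ is taken in $M$. This language is expressible. ∎

*Proof of Lemma 2.* Apply Lemma 8 to $h:\Sigma^*\to S^1$, and write each letter as a conjunction of literals. This gives $\langle x\rangle$. To obtain $[x]$, exchange $\wedge$ with $\vee$, $U$ with $R$ and $\mathsf{False}$ with $\mathsf{True}$, negate the literals, and keep $X$ and $z$. On infinite words, $[x]\phi$ is then equivalent to $\neg\langle x\rangle\neg\phi$. ∎

### A.3 Proof of Lemma 3

The formula $\tau$ holds at $i$ iff there are no $i<i'<k$ with

$$h(\xi[i,k))=h(\xi[i',k)).\tag{$*$}$$

If $(*)$ holds for some $k$, then it holds for all larger $k$.

*Part 1.* Suppose $\tau$ holds at $i_1<\dots<i_r$, and let $k>i_r$. The images $h(\xi[i_l,k))$ are pairwise distinct, so $r\le|S|$.

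If there are unsettled positions, let $i$ be the last one. For all large $k$ we have $h(\xi[i,k))\not\ge J(\xi)$. On the other hand, $h(\xi[i',k))\ge J(\xi)$ whenever $i<i'<k$. So $(*)$ never holds, and $\tau$ holds at $i$.

*Part 2.* ($\Rightarrow$) Since $\kappa_J$ holds somewhere, $J(\xi)\ge J$. Suppose $J(\xi)\ne J$. Then no factor starting at a settled position has its image in $J$. So $\sigma_J$ implies $\tau$ at settled positions. By Part 1, $\sigma_J$ holds only finitely often, a contradiction.

($\Leftarrow$) Let $J(\xi)=J$, and let $n$ be any settled position. By (S2) there are factors $\xi[i,l)$ with $i\ge n$ and image in $J$. Choose a shortest one. We show that $\sigma_J$ holds at $i$.

The formula $\kappa_J$ holds because $i$ is settled. Suppose $(*)$ holds for some $i<i'<k$. If $k\le l$, then $\xi[i',l)$ is a shorter factor with image in $J$, which is impossible. So $k>l$, and $h(\xi[i,k))\le J$. As $i$ is settled, the common value in $(*)$ lies in $J$. Hence all the remaining conjuncts of $\sigma_J$ hold. Since $n$ can be arbitrarily large, $\xi\models GF\sigma_J$. ∎

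### A.4 Proof of Lemma 4

Let $\xi\notin L$, and factor it as $u_0u_1\cdots$ as in (S2), with idempotent $e$. By Lemma 3, all $\pi_j$ with $j\notin\ell(J_e)$ fail from some position on. Take $n$ such that $u_0\cdots u_n$ extends beyond this position, and put $x=h(u_0\cdots u_n)$. Then $xe^\omega\notin L$. After this prefix, $[e]\mathsf{False}$ fails because $u_{n+1}$ comes next, and so does every $\pi_j$ with $j\notin\ell(J_e)$. Thus $\xi$ violates the conjunct for $(x,e)$.

Let $\xi\in L$, and consider a pair with $xe^\omega\notin L$. Suppose $\xi=uv\zeta$ with $h(u)=x$ and $h(v)=e$. We must find $j\notin\ell(J_e)$ such that $\pi_j$ holds at position $|u|$. Let $\zeta$ have type $(y,f)$. Then $(x,e,y,f)$ is an escape and $J(\xi)=J_f$.

- Suppose $|u|$ is unsettled. The arc $J_e\to\top$ gives some $j\notin\ell(J_e)$. By Lemma 3(1), $\pi_j$ holds at $|u|$.
- Suppose $|u|$ is settled. A prefix of $v\zeta$ has image $eyf$, so $eyf\ge f$ and the escape is recurrent. The arc $J_e\to J_f$ gives some $j\in\ell(J_f)\setminus\ell(J_e)$. By Lemma 3(2), $\pi_j$ holds everywhere. ∎

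### A.5 Proof of Corollary 1

We show that $D$ is transitive. By Lemma 7, two consecutive arcs come from a recurrent escape $(x,e,y,f)$ and an escape $(x',f,y',f')$ with the same $f$. By (S3), $f=s\,eyf$ for some $s\in S^1$. Consider the tuple $(x's,\,e,\,yfy',\,f')$.

We have $x's\,e\,yfy'f'^{\,\omega}\in L$, because $x'fy'f'^{\,\omega}\in L$. A word that satisfies a Release-free formula has a prefix all of whose extensions satisfy it. So $x'se^\omega\in L$ would imply $x'seyf^\omega\in L$, that is, $x'f^\omega\in L$, which is false. Hence the tuple is an escape.

If the second escape is recurrent, then $eyfy'f'\ge s\,eyfy'f'=fy'f'\sim f'$. So the new escape is recurrent too, and $D$ is transitive.

By Lemma 1, $D$ has a labelling, so it has no loops. Being transitive, it is acyclic. A path with $d$ vertices spans a transitive tournament, so the cut number is at least $\lceil\log_2d\rceil$. Conversely, assign to each vertex the number of arcs on a longest path ending there. These numbers are below $d$ and increase along arcs, so their binary digits give a labelling. Theorem 1 finishes the proof. ∎

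### A.6 Proof of Theorem 2

*Part 1.* Let $Q=\{p_1,\dots,p_k\}$. Map a word to the set of members of $Q$ that occur in it. This morphism onto $(2^Q,\cup)$ recognizes the language. All elements are idempotent and all classes are singletons.

In an escape we have $e\ne Q$, and in a recurrent escape we have $e\subsetneq f$. Conversely, if $e\subsetneq f$, then $(Q\setminus f,e,f,f)$ is a recurrent escape. So a longest path has $k+1$ vertices, and Corollary 1 applies.

*Part 2.* Write the two letters as $0$ and $1$. Let $L_k$ consist of the words that contain the factor $10^i1$ for each $1\le i\le k$. Each of these conditions has a Release-free formula with one Until. Thus $\mathrm{un}(L_0)=0$ and $\mathrm{un}(L_{k+1})\le\mathrm{un}(L_k)+1$. It remains to show that $\mathrm{un}(L_k)$ is unbounded.

Let $h$ be the syntactic morphism of $L_k$. For $0\le i\le k$ put $W_i=(\{1\}\cup\{10^l1:1\le l\le i\})^+$, and let $e_i$ be an idempotent in the minimal ideal of $h(W_i)$.

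For $i<j$, let $y=h(10^j1)$. Let $x$ be the image of the word consisting of $1$ followed by all blocks $10^l1$ with $1\le l\le k$ and $l\ne j$. Then $(x,e_i,y,e_j)$ is an escape. It is recurrent by (S4), since $e_iye_j$ lies in the minimal ideal of $h(W_j)$. So in any labelling the classes of $e_0,\dots,e_k$ get distinct labels, and $\mathrm{un}(L_k)\ge\log_2(k+1)$. ∎

### A.7 Proof of Theorem 4

The escape graph is computable in polynomial time, so the problem is in NP.

An $m$-labelling exists iff the arcs can be coloured with $m$ colours so that consecutive arcs get different colours. Given a labelling, colour $v\to w$ by an element of $\ell(w)\setminus\ell(v)$. Given a colouring, label each vertex by the colours of its incoming arcs. For $m\le2$, such a colouring can be found or ruled out in polynomial time.

For hardness, we reduce from 3-colourability of a simple graph $H$ with at least two edges. Orient its edges arbitrarily.

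*The order.* For each vertex $v$ of $H$ take a chain $C_v$ of five elements, with least element $v$. For each edge $vw$ take a chain $C_{vw}$ of seven elements, whose two largest elements are $a_{vw}\prec b_{vw}$. Add the *links* $a_{vw}\prec v$ and $b_{vw}\prec w$. Let $P$ be the generated order, with a greatest element $\infty$ added.

The common lower bounds of two incomparable elements all lie in one edge chain. So every nonempty set that has a lower bound has a greatest one. Applying this to the set of upper bounds of two elements shows that they have a join.

*The graph.* Call a pair $p\prec q$ *wanted* if it is a link or lies within one of the chains. No element lies strictly between the ends of a link, and an element between two members of a chain belongs to that chain. Hence:

$$\text{if }(p,q)\text{ is wanted and }p\prec p'\prec q,\text{ then }(p',q)\text{ is wanted.}\tag{$\dagger$}$$

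Put $A_q=\{p\preceq q:(p,q)\text{ is not wanted}\}$, so that $q\in A_q$, and apply Lemma 5. Each wanted pair $(p,q)$ is an arc, as witnessed by $A_q$. Conversely, suppose $A_q$ witnesses an arc $p\to p'$. Then $p\prec p'\preceq q$, the pair $(p,q)$ is wanted, and $(p',q)$ is not. By $(\dagger)$, $p'=q$. So the arcs within $P$ are exactly the wanted pairs.

If $q$ is the least element of an edge chain, then $A_q=\{q\}$. There are at least two such elements, so every element of $P$ has an arc to $\top$. With $\lceil\log_2|P|\rceil$ propositions, the whole instance has polynomial size.

*From a labelling to a colouring.* Let $\ell$ be a 3-labelling. An edge chain and $\top$ form a transitive tournament on eight vertices. It uses each subset of $\{1,2,3\}$ once, and each set comes before its proper supersets. So $\ell(a_{vw})$ and $\ell(b_{vw})$ are distinct sets of size two.

A vertex $v$ has five successors in $C_v\cup\{\top\}$. Their labels are distinct and not contained in $\ell(v)$, which forces $|\ell(v)|\le1$. The links now make $\ell(v)$ and $\ell(w)$ the complements of $\ell(a_{vw})$ and $\ell(b_{vw})$. So adjacent vertices of $H$ get distinct singletons, and $H$ is 3-colourable.

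*From a colouring to a labelling.* Label $C_v$, from the bottom up, by the singleton of the colour of $v$, another singleton, and the three sets of size two. Label $C_{vw}$ by the seven proper subsets of $\{1,2,3\}$ in order of size, ending with the complements of $\ell(v)$ and $\ell(w)$. Put $\ell(\infty)=\emptyset$ and $\ell(\top)=\{1,2,3\}$. This is a 3-labelling.

By Theorem 1, $\mathrm{un}(L(P,A))\le3$ iff $H$ is 3-colourable. ∎

### A.8 Proof of Theorem 5

**Lemma 9.**

1. *For every formula $\lambda$, each word accepted by $\mathcal B_\lambda$ satisfies $\lambda$.*
2. *The converse holds if $\lambda$ is a disjunction of formulas $\chi\wedge GF\sigma$, where $\sigma$ is Until-free and no Until of $\chi$ is in the scope of a Release.*

*Proof.* 1. Let $\Gamma_0,\Gamma_1,\dots$ be an accepting run on $\xi$. Say that $\psi$ is *served* at $i$ if it has a clause $(\alpha,\Gamma)$ such that the letter at $i$ satisfies $\alpha$ and $\Gamma\subseteq\Gamma_{i+1}$. Every member of $\Gamma_i$ is served at $i$. We show by induction on $\psi$ that it holds wherever it is served.

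The cases of constants, literals, $\wedge$ and $\vee$ are immediate. If $X\phi$ is served at $i$, then all members of some disjunct of $\phi$ are served at $i+1$, so $\phi$ holds there.

If $\mu R\nu$ is served at $i$, then so is $\nu$, and either $\mu$ is served at $i$ or $\mu R\nu\in\Gamma_{i+1}$. Iterating shows that $\mu R\nu$ holds at $i$.

If $\mu\,U\nu$ is served at $i$, then either $\nu$ is served at $i$, or $\mu$ is served at $i$ and $\mu\,U\nu\in\Gamma_{i+1}$. The second alternative cannot repeat forever in an accepting run, so $\mu\,U\nu$ holds at $i$.

2. Let $\xi\models\chi\wedge GF\sigma$. For each formula that holds at a position $i$, select a clause that holds at $i$, by following the rules of Section 3.2 recursively. Always take a true alternative, in a fixed way, and for $\mu\,U\nu$ take $\nu$ whenever it holds. Otherwise we say that this Until is *postponed* at $i$. A formula is *expanded* at $i$ if this recursion meets it, starting from the members of the current state.

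The selection depends only on the formula and the position. So, after the first step, the resulting run from $\chi\wedge GF\sigma$ is the pointwise union of the runs from $\chi$ and from $GF\sigma$. It also gives a run from $\lambda$.

In the run from $\chi$, every subformula $\psi$ that contains an Until is expanded only finitely often. We argue from larger subformulas to smaller ones. From some time on, no subformula of $\chi$ that properly contains $\psi$ is expanded. The formula $\psi$ is not a Release. So from then on it is expanded at $i+1$ only if it is an Until postponed at $i$. A true Until is not postponed forever, which proves the claim. Hence the states of this run eventually have no Until member.

In the run from $GF\sigma$, the only Until formula is $F\sigma$. It belongs to the state at $i+1$ only if $\sigma$ fails at $i$. Since $\sigma$ holds infinitely often, the union of the two runs is accepting. ∎

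*Proof of Theorem 5.* The formula $\lambda$ has the shape required by Lemma 9(2), so it remains to show that it defines $L$.

Let $\xi\in L$ have type $(x,e)$. Then $xe^\omega\in L$. The position after the first block is settled and is followed by a block with image $e$. With Lemma 3(2), this shows that $\xi$ satisfies the disjunct for $(x,e)$.

Conversely, let $\xi$ satisfy the disjunct for $(x,e)$. Then $\xi=uv\zeta$ with $h(u)=x$, $h(v)=e$ and $v\zeta\models\kappa_{J_e}$. Let $\zeta$ have type $(y,f)$, and put $t=eyf$, so that $\xi$ has type $(xt,f)$. Lemma 3(2) gives $f\sim e$, and $\kappa_{J_e}$ gives $t\ge e$. So $e\sim t\sim f$.

By (S3), $e=ts$ and $f=s't$ for some $s,s'\in S^1$. Since $tf=t$, we may replace $s$ by $fs$, and so assume $s=fs\in S$. Then

$$st=fst=s'tst=s'et=s't=f.$$

Regrouping factors turns $xe^\omega=x(ts)^\omega$ into $xt(st)^\omega=xtf^\omega$. As $xe^\omega\in L$, we conclude that $\xi\in L$. ∎
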